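# Capacitated Facility Location: Relaxed Separation of Flow Cover Inequalities in Randomized Polynomial Time for Arbitrary Capacities and Client Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the separation problem for the flow cover and effective capacity inequalities of the capacitated facility location problem. Aardal showed that flow cover inequalities can be separated in polynomial time if all capacities are equal and the client set is fixed.

We remove both assumptions for a relaxed form of the problem. If a point violates any flow cover or effective capacity inequality, our randomized algorithm finds, with high probability, a valid inequality that cuts the point off. Capacities and demands are arbitrary, and the running time is polynomial in the binary length of the input.

The inequality returned need not belong to either family. Finding a violated flow cover inequality itself is strongly NP-hard once the client set is free, even for equal capacities.

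As a consequence, a lower bound at least as strong as the one given by all these inequalities together can be computed in randomized polynomial time.

**Key words:** Cutting planes; Separation; Location problems; Randomized algorithms.

---

Flow cover inequalities were introduced by Padberg, Van Roy and Wolsey (1985). In the capacitated facility location (CFL) problem, every subset of the clients gives rise to its own family of them. Leung and Magnanti (1989) studied such inequalities for equal capacities, and Aardal, Pochet and Wolsey (1995) generalized them to the effective capacity (EC) inequalities. Aardal (1998; Theorem 8 of the preprint) gave a polynomial separation algorithm for flow covers with equal capacities and a fixed client set, and proposed heuristics for the other cases.

Later work has circumvented hard separation problems of this kind by using other valid inequalities. For a single demand, Bazzi et al. (2017) gave extended formulations of quasi-polynomial size that imply weakened knapsack cover and flow cover inequalities; see also Fiorini, Huynh and Weltge (2021). Carr et al. (2000), and An, Singh and Svensson (2017) for metric CFL, use procedures that either cut off a point or round it. Their guarantee for a point that is not cut off concerns the rounded solution, and not the inequalities that the point satisfies.

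We show that every point violating a flow cover or EC inequality can be cut off in randomized polynomial time, without restrictions on the capacities, the demands or the client set. Our guarantee differs from Aardal's in two respects: there is a small probability of missing a violation, and the cut may come from outside the two families. The running time depends on the numbers only through their binary lengths, and achieving this is the main difficulty. We know of no earlier polynomial algorithm with this guarantee, even for equal capacities.

Section 1 fixes the notation. In Section 2 we express both families as dicut inequalities of a network.

Section 3 contains the algorithm. Random sampling reduces the surplus of a candidate node set by a polynomial factor, at the price of a polynomial factor in the success probability. Repeating this over all scales would cost an exponential factor. We avoid the loss by compressing all candidates, after each scale, into a quadratic number of node sets. If the compression fails, Radon's theorem produces a cut.

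In Section 4 we derive the lower bound, and Section 5 lists some open questions.

## 1 Problem Formulation

Let $M$ be the set of depots and $N$ the set of clients. Capacities $m_j$ and demands $d_k$ are positive integers written in binary. The variable $y_j$ indicates whether depot $j$ is open, and $v_{jk}$ is the flow from $j$ to $k$. For a vector $a$ and an index set $T$ we write $a(T)=\sum_{i\in T}a_i$. We also write $v(j,K)=\sum_{k\in K}v_{jk}$ and $t^+=\max(t,0)$.

Let $P^{LP}$ be the polytope defined by

$$\sum_{j\in M}v_{jk}=d_k,\qquad v(j,N)\le m_jy_j,\qquad 0\le v_{jk}\le d_ky_j,\qquad 0\le y_j\le 1\qquad (j\in M,\ k\in N).$$

The feasible set $X^{CFL}$ consists of the points of $P^{LP}$ with integral $y$.

Choose $J\subseteq M$, $K\subseteq N$ and sets $K_j\subseteq K$ for $j\in J$. We study the inequalities

$$\sum_{j\in J}v(j,K_j)+\sum_{j\in J}(\bar m_j-\lambda)^+(1-y_j)\le d(K),\qquad\text{where }\lambda=\sum_{j\in J}\bar m_j-d(K)>0.\tag{1}$$

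The *flow cover inequalities* have $K_j=K$ and $\bar m_j=m_j$. The *EC inequalities* have $\bar m_j=\min(m_j,d(K_j))$. In both cases (1) can be rewritten as

$$\sum_{j\in J}\Big[\bar m_jy_j-v(j,K_j)+\min(\bar m_j,\lambda)(1-y_j)\Big]\ge\lambda.\tag{2}$$

## 2 The Dicut Inequalities and Two Special Cases

Let $V$ be a set of $n$ nodes with supplies $b\in\mathbb Z^V$, and let $0\notin V$ be a root. Let $E$ be the arc set of the complete digraph on $V\cup\{0\}$, and let $\mu=|E|=n(n+1)$. The arcs leaving and entering a set $S$ are denoted by $\delta^+(S)$ and $\delta^-(S)$. Write $\partial x(u)=x(\delta^+(u))-x(\delta^-(u))$ and define

$$X=\{(x,z)\in\mathbb R_+^E\times\{0,1\}^V:\ \partial x(u)\le b_u\text{ for all }u\in V,\text{ with equality if }z_u=0\}.$$

Thus a node with $z_u=1$ may absorb any amount of flow. For $S\subseteq V$ with $b(S)>0$, the *dicut inequality*

$$x(\delta^+(S))+b(S)\,z(S)\ge b(S)\tag{3}$$

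is valid for $X$, because $z(S)=0$ forces the supply $b(S)$ to leave $S$. Inequalities of this form are standard for fixed-charge networks; see Ortega and Wolsey (2003).

**Lemma 1** *For each $M^+\subseteq M$ one can construct in polynomial time a pair $(V,b)$ and an affine map $(v,y)\mapsto(x,z)$ that takes $X^{CFL}$ into $X$ and $P^{LP}$ into the nonnegative orthant. If a point of $P^{LP}$ violates (1) and $M^+=\{j:m_j>\lambda\}$, then its image violates a dicut inequality.*

*Proof.* The nodes are the clients $k$ with supply $-d_k$, the depots $j$ with supply $m_j-d(N)$, the pairs $jk$ with supply $d_k$, and a node $t_j$ with supply $0$ for each $j\in M^+$. Let $z_{t_j}=1-y_j$, and let $z$ be zero elsewhere. The nonzero arc flows are as follows.

| arc | $j\notin M^+$ | $j\in M^+$ |
|---|---|---|
| $(jk,k)$ | $v_{jk}$ | $v_{jk}$ |
| $(jk,j)$ | $d_k-v_{jk}$ | $d_ky_j-v_{jk}$ |
| $(j,0)$ | $m_j-v(j,N)$ | $m_jy_j-v(j,N)$ |
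| $(jk,t_j)$ | | $d_k(1-y_j)$ |
| $(j,t_j)$ | | $m_j(1-y_j)$ |
| $(0,j)$ | | $d(N)(1-y_j)$ |

On $P^{LP}$ these flows are nonnegative and $\partial x(u)=b_u$, except that $\partial x(t_j)=-(d(N)+m_j)z_{t_j}$. This proves the first statement.

Given (1), put $K$ into $S$, and treat each $j\in J$ as follows.

- If $\bar m_j=m_j$, add $j$ and all pairs $jk$, $k\in N$.
- If $\bar m_j<m_j$, add the pairs $jk$, $k\in K_j$.
- In either case, add $t_j$ if $\bar m_j>\lambda$. This node exists because $m_j\ge\bar m_j$.

The nodes added for $j$ have total supply $\bar m_j$, so $b(S)=\lambda$. Their contribution to the left-hand side of (3) is the $j$th term of (2), with $K_j$ replaced by $K$ in the first case. This replacement does not increase the term. Hence (3) is violated whenever (2) is. ∎

## 3 Separation

We first explain why we do not ask for a cut of the form (1). A *sparse cut* of a graph on $\nu$ vertices, for a given rational $\phi>0$, is a vertex set $J$ joined to its complement by fewer than $\phi|J|(\nu-|J|)$ edges. Deciding whether one exists is NP-hard (Bonsma et al. (2012)).

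**Proposition 2** *Deciding whether a point of $P^{LP}$ violates a flow cover inequality for some client set is strongly NP-hard, even if all capacities are equal and all demands are equal.*

*Proof.* We may assume that $\nu\ge4$, that no single vertex is a sparse cut, and that $\phi$ is a ratio of polynomially bounded integers. Let $M$ and $N$ be copies of the vertex set, with $m_j=\nu$, $d_k=\nu-1$ and $y_j=1-1/\nu$. For $j\ne k$, let $v_{jk}$ be $2/((1+\phi)\nu)$ if $jk$ is an edge and $1/((1+\phi)\nu)$ otherwise. Let $v_{jj}=\nu-1-\sum_{k\ne j}v_{jk}$.

Then $v_{jj}\ge\nu-3\ge\nu/4$. Also $v_{jj}\le d_jy_j$, since $\{j\}$ is not a sparse cut. It follows that $(v,y)\in P^{LP}$.

A violated flow cover inequality has $0<\lambda<\nu$. Since $\lambda=\nu(|J|-|K|)+|K|$, this forces $|J|=|K|=\lambda$. By (2), violation then means

$$\sum_{j\in J}v(j,N\setminus K)<|J|(\nu-|J|)/\nu .$$

The right-hand side is at most $\nu/4$, so $J=K$. For $J=K$ the condition says exactly that $J$ is a sparse cut. ∎

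Our main result is the following.

**Theorem 3** *There is a randomized algorithm that, given a CFL instance, a rational point $(v^*,y^*)$ and $\varepsilon\in(0,1)$, either returns an inequality that is valid for $X^{CFL}$ and violated by $(v^*,y^*)$, or accepts the point. If the point lies outside $P^{LP}$, or violates a flow cover or EC inequality for any choice of $J$, $K$ and $\{K_j\}$, then it is accepted with probability at most $\varepsilon$. The running time is always polynomial in $\log(1/\varepsilon)$ and in the binary lengths of the instance and the point.*

The constraints of $P^{LP}$ can be checked directly, and there are at most $|M|+1$ sets of the form $\{j:m_j>\lambda\}$. By Lemma 1 it therefore suffices to prove the corresponding statement for networks. We call an inequality a *cut* if it is valid for $X$ and violated by the given point $(x^*,z^*)$.

**Theorem 4** *Let $(V,b)$ and a rational point $(x^*,z^*)\ge0$ be given. There is a randomized algorithm, with running time polynomial in their binary length and in $\log(1/\varepsilon)$, that returns either a cut or nothing. If the point violates a dicut inequality, a cut is returned with probability at least $1-\varepsilon$.*

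The proof takes up the rest of this section. Fix a set $S$, unknown to the algorithm, for which (3) is violated. Put $\lambda=b(S)$ and $\beta=1-z^*(S)$, so that

$$x^*(\delta^+(S))<\beta\lambda,\qquad 0<\beta\le1.\tag{4}$$

Let $\hat\lambda$ and $\hat\beta$ be the integer powers of two with $\hat\lambda\le\lambda<2\hat\lambda$ and $\hat\beta\le\beta<2\hat\beta$. There are polynomially many candidates for this pair, and we try them all.

More generally, each step below is applied to all candidates produced by the previous step, and we analyze a correct one. An incorrect candidate never leads to an invalid inequality. The algorithm stops as soon as it finds a cut.

### 3.1 A General Procedure for Shrinking a Superset of $S$

Call an arc $e$ *heavy* if $x_e^*\ge4\hat\beta\hat\lambda$, and let $L$ be the set of the other arcs. A set $Y\subseteq V$ is *closed* if no heavy arc leaves it. By (4), $S$ is closed. Unions and intersections of closed sets are closed.

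The *surplus* of $U\subseteq V$ is

$$\rho(U)=\max\{b(Y):Y\subseteq U,\ Y\text{ closed}\}\ge0 .$$

It can be computed by a maximum flow algorithm, also when a given node is required to lie in $Y$ (Picard (1976)). We repeatedly use the identity

$$b(Y)+b(Y')=b(Y\cup Y')+b(Y\cap Y').\tag{5}$$

It shows that the nondecreasing function $\rho$ is supermodular. So is $(\rho-\Lambda)^+$ for every constant $\Lambda$, being a nondecreasing convex function of $\rho$.

Fix $\Lambda>0$ such that $\kappa=4\mu\hat\beta\hat\lambda/\Lambda<1$, and put $\zeta=z^*/(1-\kappa)$. Call $Z\subseteq V$ a *blocker* if $\rho(V\setminus Z)\le\Lambda$.

**Lemma 5** *Let $\alpha\in\mathbb R^V_+$ satisfy $\alpha(Z)\ge1$ for every blocker $Z$. If $\alpha\cdot\zeta<1$, then $\alpha\cdot z+x(L)/\Lambda\ge1$ is a cut.*

*Proof.* Let $(x,z)\in X$, and let $Z$ be the support of $z$. The inequality is clear if $x(L)\ge\Lambda$. Otherwise every closed $Y$ disjoint from $Z$ has $b(Y)\le x(\delta^+(Y))\le x(L)<\Lambda$, so $Z$ is a blocker. This proves validity. At $(x^*,z^*)$ the left-hand side is less than $(1-\kappa)+\kappa=1$. ∎

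Let $\Phi\ge0$ be a nondecreasing supermodular function, computable in polynomial time, with $\Phi(V\setminus Z)=0$ for every blocker $Z$. For any $U\subseteq V$ and any blocker $Z$, supermodularity gives

$$\Phi(U)=\Phi(U)-\Phi(U\setminus Z)\le\sum_{u\in U\cap Z}\big(\Phi(U)-\Phi(U-u)\big).$$

This is the submodular covering inequality of Wolsey (1982). By Lemma 5, either we obtain a cut or

$$H(U):=\sum_{u\in U}\zeta_u\Phi(U-u)\le(\zeta(U)-1)\,\Phi(U).\tag{6}$$

For $\tau>0$, the procedure $\mathrm{Shrink}(\Phi,U,\tau)$ repeats the following steps.

1. Record $U$ and all sets $U-u$, $u\in U$.
2. Stop if $\Phi(U)\le\tau$. Return a cut if (6) fails. Stop if $H(U)=0$.
3. Choose $u\in U$ with probability $\zeta_u\Phi(U-u)/H(U)$, and replace $U$ by $U-u$.

It records at most $(n+1)^2$ sets. The procedure follows the random contraction idea of Karger (1993), with damped probabilities in the manner of Chandrasekaran, Xu and Yu (2021). For contraction in polymatroids, see also Chandrasekaran, Chekuri and Zhu (2026).

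**Lemma 6** *Let $S\subseteq U$ and $\zeta(S)<1+\Delta$, where $\Delta\ge0$. With probability at least $\frac12\min(1,\tau/\Phi(U))$, the procedure returns a cut or records a set $U'\supseteq S$ such that $\Phi(U')\le\tau$ or $\zeta(U'\setminus S)<2n\Delta$.*

*Proof.* Let $\gamma=2n/(2n+1)$, so that $\gamma^n>1/2$. We prove the bound $\gamma^{|U|}\min(1,\tau/\Phi(U))$ by induction on $|U|$.

Suppose that the first pass through steps 1 and 2 does not already succeed. Then (6) holds, $\Phi(U)>\tau$, $\Phi(U-u)>\tau$ for all $u\in U\setminus S$, and $\xi:=\zeta(U\setminus S)\ge2n\Delta$. By (6),

$$0\le H(U)<(\xi+\Delta)\Phi(U).$$

Hence $\xi>0$, and therefore $H(U)>0$. By induction, the success probability is at least

$$\sum_{u\in U\setminus S}\frac{\zeta_u\Phi(U-u)}{H(U)}\cdot\frac{\gamma^{|U|-1}\tau}{\Phi(U-u)}\ \ge\ \frac{\xi}{\xi+\Delta}\cdot\frac{\gamma^{|U|-1}\tau}{\Phi(U)}\ \ge\ \frac{\gamma^{|U|}\tau}{\Phi(U)}.\qquad∎$$

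### 3.2 Identifying a Superset of $S$ with Small Surplus

In this subsection $\Lambda=8\mu\hat\lambda$. Then $\kappa=\hat\beta/2$ and $\zeta(S)<1$. Lemma 6 thus applies with $\Delta=0$, and its last alternative cannot occur.

We look for a set $U\supseteq S$ with $\rho(U)\le4\Lambda$. The ratio $\rho(V)/\Lambda$ may be exponential, so one call of Shrink is not enough. Call a list of subsets of $V$ a *$\theta$-list* if every member has surplus at most $\theta$ and some member contains $S$. We shall halve $\theta$ without letting the list grow.

Two closed sets $P$ and $P'$ *conflict* if $\rho(P\cup P')>\Lambda$. Otherwise they are *compatible*.

**Lemma 7** *Given $n+2$ pairwise conflicting closed sets $P_i$ with $\zeta(P_i)<1$, a cut can be found in polynomial time.*

*Proof.* By Radon's theorem, any $n+2$ points of $\mathbb R^n$ can be split into two groups whose convex hulls meet. Apply this to the incidence vectors of the $P_i$. A common point $\alpha$ is obtained from an affine dependence, and it satisfies $\alpha\ge0$ and $\alpha\cdot\zeta<1$.

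A blocker $Z$ cannot be disjoint from two conflicting sets. It therefore meets every set in one of the two groups, and so $\alpha(Z)\ge1$. Now apply Lemma 5. ∎

**Lemma 8** *Given a $\theta$-list with $\theta\ge\Lambda$, one can find in polynomial time either a cut or at most $\mu$ closed sets, called cores, such that*

1. *every core $Q$ has $\rho(Q)\le\Lambda$ and $b(Q)\ge-4n^2\theta$, and*
2. *$S$ is a union of cores.*

*Proof.* For a member $U$ of the list and $u\in U$, consider the closed sets $Y$ with $u\in Y\subseteq U$ and $b(Y)>0$. If there are any, call their intersection $P$ a *$u$-piece*. A node $w\ne u$ lies outside $P$ exactly when such a set $Y$ exists within $U-w$. Hence $P$ can be found by maximum flow computations.

The set $P$ is the intersection of at most $n$ of the sets $Y$. Since $\rho(U)\le\theta$, identity (5) shows that each further intersection lowers $b$ by at most $\theta$. Thus $b(P)\ge-n\theta$.

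Discard all pieces with $\zeta(P)\ge1$. If a remaining piece has $\rho(P)>\Lambda$, then every blocker meets it, and Lemma 5 gives a cut. We may therefore assume that each remaining piece is compatible with itself.

For each $u\in V$, choose greedily a maximal family of pairwise conflicting $u$-pieces, drawn from the whole list, and call them *leaders*. By Lemma 7 we may assume that there are at most $n+1$ leaders for each $u$. Every $u$-piece is compatible with one of them. For each such leader $P'$, define a core as the intersection of all $u$-pieces compatible with $P'$. This gives at most $n(n+1)=\mu$ cores.

The core $Q$ of $P'$ lies in $P'$, so $\rho(Q)\le\Lambda$. It is the intersection of at most $n$ sets $P\cap P'$ with $P$ compatible with $P'$. By (5), each of these has $b(P\cap P')\ge-2n\theta-\Lambda$. They all lie in $P'$, and $\rho(P')\le\Lambda$, so (5) gives

$$b(Q)\ge-n(2n\theta+2\Lambda)\ge-4n^2\theta .$$

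Finally, let $u\in S$ and take a member $U\supseteq S$ of the list. Its $u$-piece exists and lies in $S$, because $S$ is one of the sets $Y$. This piece is not discarded, and it contains a core that contains $u$. This proves the second property. ∎

The next lemma shows that, for cores, a bound on the surplus of pairs controls the surplus of arbitrary unions.

**Lemma 9** *A union $U$ of pairwise compatible cores has $\rho(U)\le16n^4\theta$.*

*Proof.* Let $\eta=4n^2\theta\ge\Lambda$. Write $U=Q_1\cup\dots\cup Q_h$ with $h\le n$, and put $D_i=\bigcup_{l<i}(Q_i\cap Q_l)$.

By (5) and compatibility, $b(Q_i\cap Q_l)\ge-3\eta$. We form $D_i$ by adding these sets one at a time. Since $\rho(Q_i)\le\eta$, identity (5) shows that each addition lowers $b$ by at most $4\eta$. Hence $b(D_i)\ge-4(n-1)\eta$.

For a closed set $Y\subseteq U$, the set $(Y\cap Q_i)\cup D_i$ is a closed subset of $Q_i$. Therefore

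$$b\big(Y\cap(Q_i\setminus D_i)\big)=b\big((Y\cap Q_i)\cup D_i\big)-b(D_i)\le4n\eta .$$

The sets $Q_i\setminus D_i$ partition $U$, so $b(Y)\le4n^2\eta$. ∎

**Proposition 10** *In polynomial time, and with probability at least $1/2$, one can find a cut or a $32\mu\hat\lambda$-list.*

*Proof.* Start with the list $\{V\}$ and $\theta=\sum_u|b_u|$. While $\theta>4\Lambda=32\mu\hat\lambda$, perform a phase as follows. Compute the cores, discard the old list, and carry out independent trials of two steps each.

(a) Let $\Phi_1(U)$ be the number of conflicting pairs of cores contained in $U$. This function is nondecreasing and supermodular, is at most $\mu^2$, and vanishes on complements of blockers. Run $\mathrm{Shrink}(\Phi_1,V,1/2)$.

(b) For every recorded $U$ with $\Phi_1(U)=0$, let $U'$ be the union of the cores contained in $U$. Run $\mathrm{Shrink}((\rho-\Lambda)^+,U',\theta/4)$. Put all recorded sets of surplus at most $\theta/2$ into the new list.

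Suppose that the old list was a $\theta$-list. With probability at least $1/(4\mu^2)$, step (a) gives a cut or a set $U\supseteq S$ with $\Phi_1(U)=0$. For this set, Lemmas 8 and 9 give $S\subseteq U'$ and $\rho(U')\le16n^4\theta$. With probability at least $1/(128n^4)$, step (b) then gives a cut or a superset of $S$ of surplus at most $\Lambda+\theta/4\le\theta/2$.

We halve $\theta$ after each phase, so there are at most $R=1+\lceil\log_2\sum_u|b_u|\rceil$ phases. With $512\mu^2n^4\lceil\ln(2R)\rceil$ trials, a phase fails with probability at most $1/(2R)$.

Each trial contributes at most $(n+1)^4$ sets. The length of the new list is therefore bounded by a polynomial that does not depend on the length of the old list. ∎

### 3.3 Identifying the Nodes of $S$ with Large $z^*$-Value

The number $\beta$ may also be exponentially small. We deal with this by finding a subset of $S$ that carries almost all of $z^*(S)$. For $F\subseteq V$ write $\beta_F=1-z^*(F)$.

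**Lemma 11** *Given $U\supseteq S$ with $\rho(U)\le32\mu\hat\lambda$, one can find in polynomial time, with probability at least $1/(256\mu)$, a cut or a list containing a set $F\subseteq S$ with $\beta_F\le34n^2\mu\hat\beta$.*

*Proof.* If $16\mu\hat\beta\ge1$, take $F=\emptyset$. Otherwise use Section 3.1 with $\Lambda=\hat\lambda/2$, so that $\kappa=8\mu\hat\beta<1/2$. Then $\zeta(S)<1/(1-\kappa)\le1+\Delta$ for $\Delta=2\kappa$.

Run $\mathrm{Shrink}(\Phi,U,\hat\lambda/4)$ with $\Phi=(\rho-\Lambda)^+$. For every recorded set $U'$, list

$$F=\{u\in U':z_u^*\ge2n\Delta\}.$$

Every superset of $S$ has $\Phi\ge\hat\lambda/2$. By Lemma 6, with the stated probability we therefore obtain a cut or a set $U'\supseteq S$ with $z^*(U'\setminus S)\le\zeta(U'\setminus S)<2n\Delta$. For this set, $F\subseteq S$ and

$$\beta_F=\beta+z^*(S\setminus F)\le2\hat\beta+2n^2\Delta\le34n^2\mu\hat\beta.\qquad∎$$

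### 3.4 Identifying a Flow That Sends Little into $S$

A *reference flow* is a vector $g\in\mathbb R_+^E$ with $\partial g(u)=b_u$ for all $u\in V$. It satisfies $g(\delta^+(S))=\lambda+g(\delta^-(S))$.

A set $U\supseteq S$ yields a reference flow $g^0$ with

$$g^0(\delta^+(S))\le\rho(U).\tag{7}$$

To construct it, work in the largest closed subset of $U$ and route as much supply as possible to demand nodes along heavy arcs, taken to be uncapacitated. By the max-flow min-cut theorem, exactly $\rho(U)$ units of supply remain in that subset. Then balance every node by an arc to or from the root. No heavy arc leaves $S$, so (7) follows.

We now compare feasible points with a reference flow. The idea of routing in the residual network of a given assignment, with flows bounded in proportion to the opening variables, is due to An, Singh and Svensson (2017).

Given $g$ and $F\subseteq V$, consider the following system. Its variables are $\pi\ge0$ and $p^i,r^i\in\mathbb R_+^E$ for $i\in(V\setminus F)\cup\{0\}$.

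$$\begin{aligned}&\pi\ge1-z(F),\qquad\sum_ip^i\le x,\qquad\sum_ir^i=\pi g,\qquad r^i\le z_ig\quad(i\ne0),\\&\partial(r^i-p^i)(u)=0\quad(u\in V\setminus\{i\}),\qquad\partial(r^i-p^i)(i)\ge0\quad(i\ne0).\end{aligned}\tag{8}$$

**Lemma 12** *System (8) is solvable for every $(x,z)\in X$. If $z(F)=0$, it has a solution with $\pi=1$.*

*Proof.* If $z(F)\ge1$, set all variables to zero. Otherwise form a multigraph with three kinds of arcs: the arcs of $E$ carrying $x$, reversed copies of these arcs carrying $g$, and an absorption arc $(i,0)$ carrying $b_i-\partial x(i)$ for each $i$ with $z_i=1$. These values form a circulation, which we decompose into simple cycles.

All absorption arcs enter the root, so a cycle uses at most one of them. Give a cycle the index $i$ if it uses the absorption arc of $i$, and the index $0$ if it uses none. Let $p^i$ and $r^i$ be the flows of the cycles of index $i$ on the arcs of the first and second kind. These vectors satisfy (8) with $\pi=1$. ∎

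For fixed $g$ and $F$, system (8) is jointly linear in $(x,z)$ and its own variables. If it has no solution at $(x^*,z^*)$, Farkas' lemma gives a cut in polynomial time.

Suppose that $\beta_F>0$ and that (8) has a solution at $(x^*,z^*)$. Scaling it down shows that there is one with $\pi=\beta_F$. Fix $\pi=\beta_F$ and compute a basic solution by a fixed deterministic algorithm. Put

$$q_0=2\beta_F,\qquad q_i=\min(z_i^*,\beta_F)\quad(i\in V\setminus F),\qquad\Gamma=\sum_iq_i-\beta_F .$$

Then $r^i\le q_ig$ for all $i$, and $\beta_F\le\Gamma\le(n+1)\beta_F$. Indices with $q_i=0$ have $r^i=0$ and are omitted from now on.

Let $s^0=0$. For $i\ne0$, let $s^i$ be the flow of value $\partial(r^i-p^i)(i)$ on the single arc $(i,0)$. The *$i$th successor* of $g$ is

$$g+\frac{p^i+s^i-r^i}{q_i}.$$

It is again a reference flow.

For an arc $e$ with $g_e^0>0$, the *$e$-walk* starts at $g^0$ and makes $T=2^{18}n\mu^5$ moves. At each flow $g$ that it visits, it either finds a cut from (8) or records $g$ and all its successors. It moves to the $i$th successor with probability

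$$\frac{q_i-r_e^i/g_e}{\Gamma}.$$

These numbers are nonnegative and sum to one, and $g_e$ stays positive along the walk.

The walk takes polynomial time. Indeed, with $\pi$, $x^*$ and $z^*$ fixed, the matrix of (8) has entries $0,\pm1$, and $g$ occurs only on the right-hand side. By Cramer's rule, one move multiplies the common denominator of $g$, and the quantity $1+\|g\|_\infty$, by factors whose binary length is polynomial in the original input.

**Lemma 13** *Suppose that $F\subseteq S$, $\beta_F\le34n^2\mu\hat\beta$ and $g^0(\delta^+(S))\le32\mu\hat\lambda$. Then there is an arc $e$ such that, with probability at least $1/(64\mu)$, the $e$-walk finds a cut or records a flow $g$ with $g(\delta^-(S))\le\hat\lambda/(2\mu)$.*

*Proof.* Let $\tau=\hat\lambda/(2\mu)$ and $C_0=g^0(\delta^+(S))\ge\lambda$. We may assume $g^0(\delta^-(S))>\tau$.

A sequence of indices $\sigma=(i_1,\dots,i_t)$ determines a flow $g(\sigma)$, which does not depend on $e$. Put $\omega(\sigma)=\prod_l(q_{i_l}/\Gamma)$. We track the part $c(\sigma)\le g(\sigma)$ of the initial flow that has not been rerouted:

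$$c(\emptyset)=g^0,\qquad c_e(\sigma i)=c_e(\sigma)\Big(1-\frac{r_e^i}{q_i\,g_e(\sigma)}\Big).$$

Here $r^i$ is taken from the solution of (8) at $g(\sigma)$, and $0/0=0$. The $e$-walk follows $\sigma$ with probability $\omega(\sigma)c_e(\sigma)/g_e^0$.

Let $C(\sigma)$ and $B(\sigma)$ be the totals of $c(\sigma)$ and $g(\sigma)-c(\sigma)$ on $\delta^+(S)$. For the analysis, choose $e\in\delta^+(S)$ with probability $g_e^0/C_0$. The resulting walk follows $\sigma$ with probability

$$\Pr(\sigma)=\omega(\sigma)C(\sigma)/C_0\le\omega(\sigma).\tag{9}$$

*One move.* Since $z^*(S\setminus F)=\beta_F-\beta$, we have $q_i=z_i^*$ for $i\in S\setminus F$. Counting $0$ among the indices outside $S$, we obtain

$$\sum_{i\notin S}q_i=\Gamma+\beta,\qquad\sum_{i\notin S}r^i\ge\beta g(\sigma).$$

For $i\notin S$, the flow $s^i$ vanishes on $\delta^+(S)$, and so

$$q_i\big(B(\sigma i)-B(\sigma)\big)=p^i(\delta^+(S))-\sum_{a\in\delta^+(S)}\big(g_a(\sigma)-c_a(\sigma)\big)\frac{r_a^i}{g_a(\sigma)}.$$

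By (4) and (8), the sum of these expressions over $i\notin S$ is at most $\beta\lambda-\beta B(\sigma)$. Define $\Psi(\sigma)=\lambda+\tau-B(\sigma)$. Then

$$\sum_{i\notin S}q_i\Psi(\sigma i)\ge(\Gamma+\beta)\Psi(\sigma)-\beta(\lambda-B(\sigma))=\Gamma\Psi(\sigma)+\beta\tau,$$

that is,

$$\sum_{i\notin S}\omega(\sigma i)\Psi(\sigma i)\ge\omega(\sigma)\Psi(\sigma)+\frac{\beta\tau}{\Gamma}\,\omega(\sigma).\tag{10}$$

*The whole walk.* Call $\sigma$ *winning* if (8) gives a cut at $g(\sigma)$, or if some successor of $g(\sigma)$ sends at most $\tau$ into $S$. Consider the tree of all sequences of at most $T$ indices outside $S$, truncated at winning sequences.

At every node of this tree, the flow sends more than $\tau$ into $S$. Hence $C(\sigma)+B(\sigma)>\lambda+\tau$, which means $\Psi(\sigma)<C(\sigma)$.

Let $\nu$ be the total probability of the leaves that are not winning. These leaves have depth $T$, so the inner nodes at each of the depths $0,\dots,T-1$ have total probability at least $\nu$. Sum (10) over the inner nodes, divide by $C_0$, and use (9) and $\Psi(\emptyset)\ge\lambda$. This gives

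$$1\ \ge\sum_{\sigma\text{ leaf}}\Pr(\sigma)\ \ge\ \frac{\lambda}{C_0}+\frac{\beta\tau T}{\Gamma C_0}\,\nu .\tag{11}$$

We have $\Gamma\le34n\mu^2\hat\beta$ and $C_0\le32\mu\hat\lambda$, so $T\ge2\Gamma C_0^2/(\beta\tau\lambda)$. Thus (11) implies $\nu\le\lambda/(2C_0)$. It also shows that the leaves have total probability at least $\lambda/C_0$. The winning leaves therefore have probability at least $\lambda/(2C_0)\ge1/(64\mu)$. This is an average over $e$, so some arc attains it. ∎

### 3.5 Identifying a Violated Inequality

The violation in (4) may be arbitrarily small, whereas Lemma 13 only makes the inflow polynomially smaller than $\lambda$. One disjunction is enough to remove the remaining error.

**Lemma 14** *Given a reference flow $g$ with $g(\delta^-(S))\le\lambda/(2\mu)$, a cut can be found in deterministic polynomial time.*

*Proof.* Some arc $e\in\delta^+(S)$ has $g_e\ge\lambda/\mu\ge2g(\delta^-(S))$. We try all arcs and analyze this one.

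For $h\in V\cup\{0\}$, let $W_h$ be the polyhedron of points $(x,z)\ge0$ such that $z_h=1$ if $h\ne0$, and such that (8) with $F=\emptyset$ and $\pi=1$ has a solution satisfying

$$r_e^i\le z_ig_e/2\qquad\text{for all }i\in V\setminus\{h\}.$$

Each $W_h$ is nonempty, as one sees by taking $x=p^0=r^0=g$. In the solution given by Lemma 12, at most one $i\in V$ has $r_e^i>g_e/2$, and that node has $z_i=1$. Hence $X\subseteq\bigcup_hW_h$.

We claim that the dicut inequality of $S$ holds on every $W_h$. If $h\in S$, then $z(S)\ge1$ and the claim is clear. Let $h\notin S$. For every index $i\notin S$, the flows $p^i$ and $r^i$ have the same net outflow from $S$. Therefore

$$\begin{aligned}x(\delta^+(S))&\ge\sum_{i\notin S}\big(r^i(\delta^+(S))-r^i(\delta^-(S))\big)\\&\ge g(\delta^+(S))-g(\delta^-(S))-\sum_{i\in S}r^i(\delta^+(S))\\&\ge\lambda-z(S)\big(g(\delta^+(S))-g_e/2\big)\ \ge\ \lambda-\lambda z(S).\end{aligned}$$

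The last step uses $g(\delta^+(S))=\lambda+g(\delta^-(S))\le\lambda+g_e/2$.

It follows that $(x^*,z^*)$ lies outside the closed convex hull of $\bigcup_hW_h$. By Balas (1998), the closed convex hull of a union of nonempty polyhedra has an explicit extended formulation of size polynomial in their descriptions. Linear programming then yields a separating inequality, and this is a cut. ∎

*Proof of Theorem 4.* For each pair $(\hat\lambda,\hat\beta)$, do the following.

1. Compute the list of Proposition 10.
2. For each member $U$, compute the flow $g^0$ of (7) and the list of Lemma 11.
3. For each listed $F$ with $\beta_F>0$, run the $e$-walk for every arc $e$ with $g^0_e>0$.
4. Apply the procedure of Lemma 14 to every recorded flow.

This takes polynomial time, and every inequality returned is a cut. For the correct pair, Proposition 10 and Lemmas 11, 13 and 14 show that a cut is found with probability at least

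$$\frac12\cdot\frac1{256\mu}\cdot\frac1{64\mu}.$$

Hence $O(\mu^2\lceil\log(1/\varepsilon)\rceil)$ independent repetitions suffice. This proves Theorem 4, and with it Theorem 3. ∎

## 4 Computing a Lower Bound

Suppose that $X^{CFL}\ne\emptyset$ and that a linear cost function with integer coefficients is given. Let $z_{IP}$ be its minimum over $X^{CFL}$. Let $z_{EC}$ be its minimum over the points of $P^{LP}$ that satisfy all flow cover and EC inequalities. We use the ellipsoid method in the manner of Carr et al. (2000).

**Corollary 15** *In time polynomial in the binary input length and $\log(1/\varepsilon)$, a randomized algorithm computes an integer $\gamma$ such that $\gamma\le z_{IP}$ always, and $\gamma\ge z_{EC}$ with probability at least $1-\varepsilon$.*

*Proof.* For fixed binary $y$, the feasible flows form an integral transportation polytope. Hence $z_{IP}$ is an integer. Moreover, for an integer $t$ of polynomial length, the points of $\operatorname{conv}(X^{CFL})$ of cost at most $t$ form a polytope $P_t$ whose facet complexity has a known polynomial bound. Given a separation oracle for such a polytope, one can in oracle-polynomial time find a point in it or prove it empty (Grötschel, Lovász and Schrijver (1988), Theorem 6.4.1).

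Run this method on $P_t$. Answer each query by the cost constraint if it is violated, and by Theorem 3 otherwise. Abort the run if a query point is accepted. Until then, all answers are correct for $P_t$. The run therefore has one of two outcomes:

- it proves that $z_{IP}>t$; or
- it produces a point of cost at most $t$ that was accepted or lies in $P_t$.

Bisection finds an integer $\gamma$ with the first outcome at $\gamma-1$ and the second at $\gamma$. Then $\gamma\le z_{IP}$. Also $z_{EC}\le\gamma$, unless some query point was wrongly accepted. There are polynomially many queries, so the probability of this can be made at most $\varepsilon$. ∎

## 5 Concluding Remarks

Neither equal capacities nor a fixed client set is needed to cut off, in randomized polynomial time, a point that violates a flow cover or EC inequality. The result concerns complexity only. The degree of the polynomial is large, and we have not implemented the algorithm. Nor does Corollary 15 give an approximation guarantee, since $z_{IP}/z_{EC}$ can be unbounded (Kolliopoulos and Moysoglou (2013)).

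Two questions remain open here. The first is whether the algorithm can be made deterministic; randomness is used only in Shrink and in the walk. The second is whether the result extends to the single-depot inequalities and to the general submodular inequalities, which Lemma 1 does not cover.
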